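\documentclass[pre, reprint]{revtex4-1}
\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\grad}{\boldsymbol{\nabla}}

\begin{document}
\title{A one-collision proof that rejection-free Monte Carlo preserves the canonical ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short and complete proof is given that the rejection-free Monte Carlo scheme of Peters and de With leaves the canonical distribution invariant.
Existing rigorous proofs use the general theory of Markov processes, or reverse trajectories with any number of collisions.
Here only the first collision is considered.
The product rule along a straight line, a translation of the position and a reflection of the velocity then give the result.
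That collisions do not accumulate in finite time follows from the same identity.
The proof also applies to irreversible straight event chains and to the truncated Lennard-Jones interaction.
\end{abstract}

\maketitle

\section{Introduction}

In the rejection-free method of Peters and de With \cite{Peters12}, now also called the bouncy particle sampler \cite{Bouchard18}, particles move along straight lines and collide at random with the potentials that they climb.
The main theoretical result of Ref.~\cite{Peters12} is that this motion preserves the canonical distribution.
The argument given there inserts the canonical density into an evolution equation and finds that streaming and collisions cancel.
This calculation is formal.
To complete it one must show that the law of the process solves the equation and that the solution is unique.

One way to close the gap uses the generator of the process.
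The calculation is done on smooth test functions \cite{Bouchard18}, and these are shown to be sufficient by approximation or by proving that they form a core \cite{Durmus21, Holderrieth19}.
Alternatively, one integrates by parts on the whole domain of the generator \cite{Chevallier21}, using semigroup theory and the description of that domain by Davis \cite{Davis93}.
A second way \cite{Deligiannidis19} finds the invariant distribution of the chain of events and transfers it to continuous time by a theorem of Costa \cite{Costa90}.

The most elementary rigorous proofs that we know are recent, and were written for close relatives of the scheme \cite{Chen26, Yuan26}.
They expand the law of the trajectory in the number of collisions and pair each trajectory with its time reverse.
This route needs the density of a trajectory with $k$ collisions, the fact that reversal preserves the reference measure of such trajectories, and a comparison of the two densities.
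It also needs a separate argument that the expansion carries all the probability.

The proof below needs none of these steps.
We study the probability of ending in a given set, as a function of the initial state.
This function may be discontinuous, but conditioning on the first collision shows that it can be differentiated \emph{along a free flight}.
No other derivative of it is required.

The ingredients are not new.
The first-collision equation is standard for transport equations and for piecewise deterministic processes \cite{Davis93}.
The final cancellation is that of Ref.~\cite{Peters12}.
Closest in spirit is Ref.~\cite{Chevallier21}, which also works with derivatives along the flow.
Our contribution is to apply the cancellation directly to the first-collision equation, so that the generator and the theory surrounding it drop out.
The whole proof is Appendix~\ref{app:proof}.

\section{The scheme and its first collision}
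\label{sec:scheme}

Let $\x$ collect all particle positions, in $\mathbb{R}^d$ or in a periodic box, and let $\vv\in\mathbb{R}^d$ collect all velocities.
The potential is a finite sum, $U=\sum_\alpha U_\alpha$.
Until Sec.~\ref{sec:LJ} each $U_\alpha$ is continuously differentiable.
We write $w=e^{-\beta U}$ and assume that $Z=\int w\,d\x$ is finite.

The system moves along the line $\x_s=\x+s\vv$ and collides with potential $\alpha$ at the rate
\begin{equation}\label{eq:rate}
  \lambda_\alpha(\x,\vv)=\beta\max\bigl(\vv\cdot\grad U_\alpha(\x),0\bigr).
\end{equation}
Since $\max(a,0)-\max(-a,0)=a$, the total rate $\lambda=\sum_\alpha\lambda_\alpha$ obeys
\begin{equation}\label{eq:updown}
  \lambda(\x,\vv)-\lambda(\x,-\vv)=\beta\,\vv\cdot\grad U(\x).
\end{equation}
The probability of flying freely up to time $s$ is
\begin{equation}\label{eq:survival}
  S(s)=\exp\Bigl[-\int_0^s\lambda(\x_r,\vv)\,dr\Bigr].
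\end{equation}
Thus the first collision occurs in $ds$, and with potential $\alpha$, with probability $S(s)\lambda_\alpha(\x_s,\vv)\,ds$.
It replaces $\vv$ by $\R_\alpha\vv$, and the process starts afresh.
The collision rule $\R_\alpha=\R_\alpha(\x)$ is a matrix that is a Borel function of position, and it is always evaluated where the collision takes place.
If infinitely many collisions occur in a finite time, we discard the trajectory from that time on.

Fix a Borel set $A$ of states $(\x,\vv)$ and define
\begin{equation}\label{eq:u}
  u_t(\x,\vv)=\mathrm{Prob}\bigl[\text{in $A$ at time $t$}\bigm|\text{start at }(\x,\vv)\bigr].
\end{equation}
Then $0\le u_t\le1$, and $u_0$ is the indicator function of $A$.
The function $u$ is Borel in $(t,\x,\vv)$, because the trajectory is a Borel function of time, initial state and the random numbers drawn.
Either no collision occurs up to time $t$, or there is a first one.
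Therefore
\begin{multline}\label{eq:first}
  u_t(\x,\vv)=S(t)\,u_0(\x_t,\vv)\\
  +\int_0^t S(s)\sum_\alpha\lambda_\alpha(\x_s,\vv)\,u_{t-s}(\x_s,\R_\alpha\vv)\,ds .
\end{multline}
This is the only equation for the dynamics that we need.

\subsection{1-D illustration}

As a preview, take one potential on the line, with velocities $\pm1$ that are reversed at each collision.
Write $u_\pm$ and $\lambda_\pm$ for the two directions.
In differential form Eq.~\eqref{eq:first} reads $(\partial_t\mp\partial_x)u_\pm=\lambda_\pm(u_\mp-u_\pm)$.
Multiplying by $w$ and using Eq.~\eqref{eq:updown} gives
\begin{equation}
  (\partial_t\mp\partial_x)(w\,u_\pm)=w\,(\lambda_\pm u_\mp-\lambda_\mp u_\pm).
\end{equation}
The two right-hand sides add up to zero.
So $\int w\,(u_++u_-)\,dx$ does not depend on $t$.
Up to normalization, this integral is the probability of being in $A$ at time $t$ after a canonical start.

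The combination $\partial_t\mp\partial_x$ is a single derivative along a flight, and the two partial derivatives need not exist.
Read in this way, the calculation is rigorous and works in any dimension.

\section{Multi-particle systems}

\subsection{Admissible collision rules}
\label{sec:rules}

Let $\nu$ be a probability distribution of velocities and $\|\cdot\|$ a fixed norm.
We require, for all $\alpha$ and $\x$, that
\begin{itemize}
\item[(i)] $\R_\alpha$ preserves $\nu$ and the speed $\|\vv\|$,
\item[(ii)] $(\R_\alpha\vv)\cdot\grad U_\alpha=-\vv\cdot\grad U_\alpha$ for all $\vv$.
\end{itemize}
These are the usual design conditions for such schemes; see, e.g., Ref.~\cite{Peters26}.

\medskip
\noindent\textbf{Theorem.}
\emph{Assume (i) and (ii), and draw the initial state from
\begin{equation}\label{eq:mu}
  \mu(d\x,d\vv)=Z^{-1}e^{-\beta U(\x)}\,d\x\,\nu(d\vv).
\end{equation}
Then the state has distribution $\mu$ at every time $t\ge0$.
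Almost surely, every bounded time interval contains only finitely many collisions.}
\medskip

The proof is given in Appendix~\ref{app:proof}.
The rule of Ref.~\cite{Peters12} is
\begin{equation}\label{eq:reflection}
  \R_\alpha\vv=\vv-2\,\frac{\vv\cdot\mathbf{g}}{\mathbf{g}\cdot\M\mathbf{g}}\,\M\mathbf{g},
  \qquad \mathbf{g}=\grad U_\alpha(\x),
\end{equation}
where $\M$ is symmetric and positive definite.
We set $\R_\alpha=\mathbf{I}$ if $\mathbf{g}=0$.
Taking the scalar product with $\mathbf{g}$ gives (ii).
The map is the orthogonal reflection along $\M\mathbf{g}$ for the norm $\|\vv\|^2=\vv\cdot\M^{-1}\vv$, so it preserves this norm and volume.
Hence (i) holds for every density of the form $f(\vv\cdot\M^{-1}\vv)$, and the theorem contains the result of Ref.~\cite{Peters12}.
Condition (i) also holds for a uniformly random direction at fixed speed when $\M=\mathbf{I}$, such as $v=\pm1$ in one dimension.

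Redrawing the velocity from $\nu$ preserves $\mu$, so it may be done at any fixed times.
Reference~\cite{Peters12} also states that the positions obey detailed balance if Gaussian velocities are redrawn at equal intervals.
This is not needed for invariance, but it follows from the same calculation (Appendix~\ref{app:balance}).

\subsection{Straight event chains}

In a straight event chain \cite{Bernard09} one particle moves, and it hands its velocity to its collision partner.
For smooth potentials this variant was tested numerically in Ref.~\cite{Peters12} and developed further in Ref.~\cite{Michel14}.

Let each $U_\alpha$ depend only on the separation of two particles $i$ and $j$, and let $\R_\alpha$ exchange their velocities.
Then (ii) holds, because $\grad_iU_\alpha=-\grad_jU_\alpha$.
Let $\nu$ select the moving particle uniformly, and its velocity independently from any distribution.
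Then (i) holds with the Euclidean norm.
The theorem does not require $\nu$ to be even.
It therefore covers irreversible chains that move only in the positive coordinate directions.

\subsection{Lennard-Jones interaction}
\label{sec:LJ}

The truncated-shifted Lennard-Jones potential is infinite at $r=0$ and has a kink at the cutoff.
Its Boltzmann factor, however, is a Lipschitz function of $r\ge0$.
The shift makes it continuous at the cutoff, and its derivative is bounded because $\exp(-cr^{-12})$ vanishes faster than any power of $r$ as $r\to0$.
It is then also a Lipschitz function of the positions, with $r$ the Euclidean or the minimum-image distance.

This is enough.
\emph{The theorem remains true for potentials $U_\alpha$ with values in $(-\infty,\infty]$ if every $e^{-\beta U_\alpha}$ is locally Lipschitz and $0<Z<\infty$.}
In Eq.~\eqref{eq:rate} the term $\vv\cdot\grad U_\alpha$ then stands for the derivative of $U_\alpha$ along $\vv$, or for zero if that derivative does not exist.
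Condition (ii) is required only where $U_\alpha$ is finite and differentiable; elsewhere we put $\R_\alpha=\mathbf{I}$ in Eq.~\eqref{eq:reflection}.
Appendix~\ref{app:singular} gives the details.

\section{Discussion}

The formal calculation of Ref.~\cite{Peters12} concerns the density at time $t$, for which an evolution equation and a uniqueness theorem are needed.
Applied to the probability $u_t$, the same cancellation needs neither.
Equation~\eqref{eq:first} holds by construction, and it supplies exactly the derivative that is used.
Moreover, $u_t$ lies between $0$ and $1$ and has bounded support when $A$ is bounded.
For this reason no condition on the growth of the forces or on the moments of $\nu$ appears.

Compared with the reversal proofs \cite{Chen26, Yuan26}, there is no sum over collision numbers and no change of variables on a space of trajectories.
Reversibility is not used at all.
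The finiteness of the number of collisions is a consequence of the proof rather than an input.
This matters for the Lennard-Jones fluid, where the collision rate is unbounded even in a finite box.

Like the appendix of Ref.~\cite{Peters12}, the theorem concerns invariance and not ergodicity.
Ergodicity can fail if velocities are never redrawn \cite{Bouchard18}.
Potentials with jumps or hard cores are outside the scope of both arguments; they are treated in Ref.~\cite{Chevallier21}.

\appendix
\section{Proof of invariance}
\label{app:proof}

Fix $t>0$ and a bounded Borel set $A$.
The speed is conserved, so the functions $u_r$ with $0\le r\le t$ all vanish outside one bounded set of states.

Follow a line $\x_s=\x+s\vv$ for $0\le s\le t$, and put
\begin{align*}
  \phi(s)&=u_{t-s}(\x_s,\vv),\\
  c(s)&=\sum_\alpha\lambda_\alpha(\x_s,\vv)\,u_{t-s}(\x_s,\R_\alpha\vv).
\end{align*}
Apply Eq.~\eqref{eq:first} with starting point $\x_s$ and duration $t-s$, and multiply by $S(s)$:
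\begin{equation}\label{eq:line}
  S(s)\phi(s)=S(t)\phi(t)+\int_s^tS(r)\,c(r)\,dr .
\end{equation}
Since $S>0$ and $S'=-\lambda S$, the function $\phi$ is absolutely continuous, and $\phi'=\lambda(\x_s,\vv)\phi-c$ for almost every $s$.
By Eq.~\eqref{eq:updown} the derivative of $w(\x_s)$ is $[\lambda(\x_s,-\vv)-\lambda(\x_s,\vv)]\,w(\x_s)$.
The product rule gives
\begin{equation}\label{eq:product}
  (w\phi)'=w\,\bigl[\lambda(\x_s,-\vv)\,\phi-c\bigr].
\end{equation}
Integrating over $s$, we obtain
\begin{multline}\label{eq:key}
  w(\x_t)\,u_0(\x_t,\vv)-w(\x)\,u_t(\x,\vv)\\
  =\int_0^tG_{t-s}(\x_s,\vv)\,ds,
\end{multline}
where
\begin{multline}\label{eq:G}
  G_r(\y,\vv)=w(\y)\sum_\alpha\bigl[\lambda_\alpha(\y,-\vv)\,u_r(\y,\vv)\\
  -\lambda_\alpha(\y,\vv)\,u_r(\y,\R_\alpha\vv)\bigr].
\end{multline}
By (ii), $\lambda_\alpha(\y,\vv)=\lambda_\alpha(\y,-\R_\alpha\vv)$.
So the second term in the bracket is the first term evaluated at $\R_\alpha\vv$.
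By (i) the two have the same $\nu$-integral:
\begin{equation}\label{eq:zero}
  \int G_r(\y,\vv)\,\nu(d\vv)=0 .
\end{equation}

Now integrate Eq.~\eqref{eq:key} over $d\x\,\nu(d\vv)$.
The function $G$ is bounded and has bounded support, so Fubini's theorem applies.
At fixed $s$ and $\vv$, the translation $\y=\x+s\vv$ preserves $d\x$.
The right-hand side therefore vanishes by Eq.~\eqref{eq:zero}.
The same translation in the first term on the left gives
\begin{equation}\label{eq:invariance}
  \int u_t\,d\mu=\int u_0\,d\mu=\mu(A).
\end{equation}
Thus a system started from $\mu$ is in $A$ at time $t$ with probability $\mu(A)$.
By monotone convergence this extends to all Borel sets.
Taking for $A$ the whole state space shows that the trajectory has almost surely not been discarded by time $t$.
This proves the theorem.

\section{Singular potentials}
\label{app:singular}

Let the factors $w_\alpha=e^{-\beta U_\alpha}$ be locally Lipschitz.
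On the open set $\Omega=\{w>0\}$ each $U_\alpha$ is locally Lipschitz.
So on any segment in $\Omega$ it is the integral of its derivative along the segment, and Eq.~\eqref{eq:updown} holds almost everywhere on the segment.
Outside $\Omega$ we set $u$ and all rates equal to zero.
Three points of Appendix~\ref{app:proof} have to be checked.

First, $G$ is still bounded.
Indeed,
\begin{equation}
  w\,\lambda_\alpha=\max(-\vv\cdot\grad w_\alpha,0)\prod_{\gamma\ne\alpha}w_\gamma
\end{equation}
on $\Omega$, with the convention of Sec.~\ref{sec:LJ} for the derivative.
The right-hand side is bounded on bounded sets.

Second, Eq.~\eqref{eq:key} still holds for every line.
If a flight approaches the boundary of $\Omega$, then $\int\lambda\,ds\ge\beta\,\Delta U\to\infty$, so almost surely a collision occurs before it gets there.
Equation~\eqref{eq:first} therefore holds with $S=0$ from the first exit onward.
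The set of $s\in[0,t]$ with $\x_s\in\Omega$ is a countable union of disjoint, relatively open intervals.
On any compact subinterval, Eq.~\eqref{eq:product} follows as before, with $S$ measured from the left end of that subinterval.
At an endpoint that is not in $\Omega$ we have $w\phi\to0$, because $w$ is continuous and $0\le\phi\le1$.
Outside the intervals both $w\phi$ and $G$ vanish.
Integrating Eq.~\eqref{eq:product} over each interval and summing gives Eq.~\eqref{eq:key}.

Third, by Rademacher's theorem a locally Lipschitz function is differentiable almost everywhere.
So (ii), and with it Eq.~\eqref{eq:zero}, holds for almost every $\y\in\Omega$.
This suffices, since Eq.~\eqref{eq:zero} is only used under an integral over $\y$.

\section{Detailed balance}
\label{app:balance}

Assume in addition that $\R_\alpha^2=\mathbf{I}$, as is true for both rules above, and that $\nu$ is even.
Let $\tilde u$ be the probability \eqref{eq:u} for a second bounded set $B$, and put $\psi(s)=\tilde u_s(\x_s,-\vv)$.
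Equation~\eqref{eq:line} for the line run backward from $\x_t$ gives
\begin{equation}
  \psi'=\sum_\alpha\lambda_\alpha(\x_s,-\vv)\bigl[\tilde u_s(\x_s,-\R_\alpha\vv)-\psi\bigr].
\end{equation}
Together with Eq.~\eqref{eq:product} this yields
\begin{equation}
  (w\phi\psi)'=w\sum_\alpha\bigl[H_\alpha(\x_s,\vv)-H_\alpha(\x_s,\R_\alpha\vv)\bigr],
\end{equation}
where
\begin{equation*}
  H_\alpha(\y,\vv)=\lambda_\alpha(\y,-\vv)\,u_{t-s}(\y,\vv)\,\tilde u_s(\y,-\R_\alpha\vv).
\end{equation*}
The bracket again has zero $\nu$-integral.
Integrating as in Appendices~\ref{app:proof} and \ref{app:singular}, we find
\begin{equation}\label{eq:skew}
  \int u_0(\x,\vv)\,\tilde u_t(\x,-\vv)\,d\mu=\int u_t(\x,\vv)\,\tilde u_0(\x,-\vv)\,d\mu .
\end{equation}
This is the known symmetry under velocity reversal \cite{Andrieu19, Chen26, Yuan26}.
By monotone convergence it holds for sets $A$ and $B$ that restrict only the position.
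Since $\nu$ is even, the two sides are then the equilibrium probabilities of moving from $A$ to $B$ and from $B$ to $A$ in time $t$, starting with a freshly drawn velocity.
Their equality is detailed balance.

\end{document}
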